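# Time-Ordered Diffusion on Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph stream lists contacts in order, but the Laplacian of a window forgets that order. We let each update average the values at its two endpoints, and ask how much space is needed to maintain the combined effect of the last $W$ updates to spectral error $\rho$. Without a window, $\widetilde O(n/\rho^2)$ bits suffice, as they do for the Laplacian of a window. We show that with both order and a window the answer is $\min\{W,\sqrt{nW}/\rho,\,n^2/\rho^2\}$. This is tight up to a factor $W^{o(1)}$, and up to logarithmic factors for constant $\rho$. When each contact transfers a small amount, our polynomial-time algorithm can also be made differentially private under continual release.

## 1 Introduction

Arora, Upadhyay and Upadhyay (2021) initiated private spectral analysis of graphs over sliding windows. Their motivating example is contact tracing, where one wants to understand how something spreads along recent contacts. Their algorithm approximates the sum of the Laplacians of the last $W$ edges.

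A sum does not record which contact came first. If $a$ meets $b$ and then $b$ meets $c$, something can travel from $a$ to $c$. In the opposite order it cannot. The simplest linear model that sees this difference replaces the sum of the edge Laplacians by an ordered product. This is the averaging process (Aldous and Lanoue, 2012), driven by an arbitrary stream. We ask:

> *How much space does a sliding window need if the order of its edges must be respected?*

Each requirement is cheap on its own. The Laplacian of a window can be maintained in nearly linear space (Braverman et al., 2020; Cohen-Addad et al., 2025), and so can the ordered product of the whole stream (Section 2). Our main contribution is to show that the two together cost a polynomial factor, and to determine that factor.

**Notation.** We write $\mathbf 1_u$ for a standard basis vector and $L_e=(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^\top$ for the Laplacian of $e=\{u,v\}$. For a matrix $X$, $\|X\|$ is the spectral norm, $\|X\|_1$ is the sum of the absolute entries, and $X[U]$ is $X$ with the columns outside $U$ set to zero. The normalized cut norm is
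$$\|X\|_\square=\frac1n\max_{x,y\in[-1,1]^n}y^\top Xx\le\min\{\|X\|,\|X\|_1/n\}.$$
Multiplication by a doubly stochastic matrix increases neither $\|\cdot\|$ nor $\|\cdot\|_\square$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $W$, $1/\epsilon$ and $1/\delta$.

## 2 Problem setup and main results

The input is a stream of pairs $(e_t,w_t)$, where $e_t$ is an edge on a set $V$ of $n$ vertices and $w_t\in[0,1]$. The stream is fixed independently of the algorithm's coins. For a public *rate* $\beta\in(0,1/2]$, put
$$M_t=I-\beta w_tL_{e_t},\qquad P_{a,b}=M_bM_{b-1}\cdots M_{a+1}.$$
Update $t$ makes each endpoint pass a fraction $\beta w_t$ of its value to the other. When $\beta w_t=1/2$, the two values are averaged. The matrix $P_{a,b}$ is doubly stochastic, and its column $u$ is the law at time $b$ of a time-respecting random walk that is at $u$ at time $a$. For $J=(a,b]$ we also write $P_J$. We set $M_t=I$ for $t\le0$.

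An algorithm has *error* $\rho$ at time $T$ if its output $\widehat P$, which may be given as a product of sparse matrices, satisfies
$$\|\widehat P-P_{T-W,T}\|\le\rho .$$
We assume $n^{-1/2}\le\rho\le1/64$ throughout. *Space* is the number of bits kept between updates. *With high probability* means with probability at least $1-1/W$ at each fixed time.

**Definition 1.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private under continual release* if, for all streams $\mathsf S,\mathsf S'$ differing in one update and every event $O$ about the entire output sequence,
$$\Pr[\mathcal A(\mathsf S)\in O]\le e^\epsilon\Pr[\mathcal A(\mathsf S')\in O]+\delta.$$

We use the matrix Bernstein inequality.

**Fact 1** (Tropp, 2015, Theorem 6.1.1). *Let $X_i$ be independent mean-zero $n\times n$ matrices with $\|X_i\|\le L$. If $\sum\mathbb E X_iX_i^\top$ and $\sum\mathbb E X_i^\top X_i$ both have norm at most $v$, then*
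$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge t\Big]\le2n\exp\big(-t^2/(2v+2Lt/3)\big).$$

An *interchange process* on $J$ starts from the identity permutation and, at each $t\in J$, applies the transposition of $e_t$ with probability $\beta w_t$. The resulting permutation matrix has mean $P_J$. By Fact 1, the average of $O(\eta^{-2}\log(n/\xi))$ independent copies is within $\eta$ of $P_J$, except with probability $\xi$. This solves the problem without a window in $\widetilde O(n/\rho^2)$ bits.

### 2.1 Main results

**Theorem 1.** *Let $q$ be the least positive integer with $(1-2\beta)^q\le\rho/2$, and suppose that $W':=\lfloor W/q\rfloor\ge32n$. Every algorithm that has error $\rho$ with probability $2/3$ at each time uses*
$$\Omega\left(\min\left\{W',\ \frac{\sqrt{nW'}}{\rho},\ \frac{n^2}{\rho^2}\right\}\right)$$
*bits. For $\rho=2^{-11}$, this holds even if error is measured in the cut norm.*

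For $\beta=1/2$ we have $W'=W$, so storing the window is essentially optimal when $32n\le W\le n/\rho^2$. For the upper bounds we assume $\beta W\ge n/\rho^2$ and put
$$\Lambda:=\min\left\{\frac{\sqrt{n\beta W}}{\rho},\ \frac{n^2}{\rho^2}\right\}\ \ge\ \frac n{\rho^2}.$$
Since $q=O(\beta^{-1}\log(1/\rho))$, Theorem 1 gives $\Omega(\Lambda/\log(1/\rho))$ at every rate.

**Theorem 2.** *Sliding-Diffusion (Algorithm 2) has error $\rho$ with high probability. It uses $\widetilde O(\Lambda/\rho^2)$ bits and $\operatorname{poly}(n,\log W)$ time per update.*

**Theorem 3.** *With no restriction on running time, error $\rho$ is achievable with high probability in $\Lambda\cdot2^{O(\sqrt{\log W})}$ bits.*

While processing an update, both algorithms stay within these space bounds apart from $O(n)$ real registers for arithmetic.

| Object | Model | Space for small constant $\rho$ |
|---|---|---|
| Laplacian | sliding window | $\widetilde O(n)$ (Braverman et al., 2020) |
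| Ordered product | whole stream | $\widetilde O(n)$ |
| Ordered product | sliding window | $\widetilde\Theta(\min\{\sqrt{nW},n^2\})$ (this work) |

Table 1: Space bounds for weights in $\{0,1\}$, $\beta=1/2$ and $W\ge32n$.

One update can move the product by $2\beta$, so the rate enters the private guarantee.

**Theorem 4.** *Let $0<\epsilon\le1$ and $0<\delta<1/10$. For some $\ell=\operatorname{polylog}(W/(\epsilon\delta))$, there are algorithms that are $(\epsilon,\delta)$-differentially private under continual release and have the following guarantees with high probability.*

1. *If $\beta\le\epsilon\rho/(\ell\sqrt n)$, the spectral error is $\rho$ and the space is $\widetilde O(\Lambda/\rho^2+n^{3/2}/(\epsilon\rho))$.*
2. *If $\beta\le\epsilon\rho^2/\ell$, the cut-norm error is $\rho$ and the space is $\widetilde O(\Lambda/\rho^2+n/(\epsilon\rho^2))$.*

*Each update uses polynomial time and polynomial temporary workspace.*

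Part 2 estimates, for all sets $S,S'$ at once, how much mass moves from $S$ to $S'$, to within $\rho n$. For constant $\epsilon$ and small constant $\rho$, its space matches the non-private lower bound up to logarithmic factors. Part 1 does so when $\beta W\ge n^2$.

We know of no earlier space bound for this problem below the cost of storing the window, which is what the temporal random walk system of Salehin et al. (2026) does. The closest theoretical results concern other objects. Jin (2019) simulates walks on the final graph of a stream, so the arrival order does not affect the answer. Lohrey et al. (2025) prove a linear space lower bound for sliding-window products of scalar probabilities. On the private side, ShadowNet (2026) generates temporal networks designed to preserve structural and temporal statistics.

## 3 Proof of Theorem 1

Averaging destroys information, so one might expect the distant past of a window to be cheap to describe. However, two vertices that have just been averaged hold equal values, and can trade roles at no further loss. We use this to run a sorting network while a signal slowly decays. Approximating a swap by many small equilibrations is the principle of countercurrent heat exchange; Czartowski et al. (2023) use it in thermodynamics.

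### 3.1 The schedule

We describe a *schedule* of full averagings. The stream will list the schedule in reverse. Since every update matrix is symmetric, running a prefix of the schedule on a vector $y$ gives $P^\top y$, where $P$ is the product of the corresponding suffix of the stream.

Choose $N$, $K$ and $m$, in this order, as the largest powers of two with
$$N\le\frac n2,\qquad K\le\min\left\{\frac1{(64\rho)^2},\frac{W'}{64N}\right\},\qquad m\le\min\left\{N,\ 8\sqrt{\frac{W'}{KN}}\right\}.$$
Then $1\le K\le N/2$ and $m\ge64$.

Use $N$ vertices as *workers* and another $N$ as *sources*. Split the workers into groups of size $m$. Each group has seats $1,\dots,m$, and each worker has its own home seat. A worker is *positive* if its home is at most $m/2$, and *negative* otherwise. Independently of the groups, partition the workers into $N/K$ *cells*, each containing $K$ workers of one sign. Split the sources into $K$ batches, each with one source per cell.

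The schedule has $K$ epochs. Epoch $j$ seats every worker at home, which is only bookkeeping, and then has two stages.

**Stage 1.** Average each source of batch $j$ with one worker in its cell. Spread that worker's value over the cell by repeated doubling, using $K-1$ further averagings.

**Stage 2.** Run $m/64$ *phases* of $m$ rounds each. In every group, an odd round averages the occupants of seats $(1,2),(3,4),\dots$, and an even round averages the occupants of $(2,3),\dots,(m-2,m-1)$. Two workers may exchange seats immediately after being averaged.

Odd–even transposition sort sorts any $m$ keys in $m$ such rounds (Knuth, 1998, Section 5.3.4). A phase can therefore end in any seating we choose. For each group and each $i\le m/4$, one fresh bit decides whether the workers with homes $i$ and $m+1-i$ end the phase at home or exchanged. All other workers end at home.

Each phase encodes $N/4$ bits. The total number of bits is
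$$\frac{KmN}{256}=\Omega\big(\min\{KN^2,\sqrt{KNW'}\}\big),\tag{1}$$
which is the bound in Theorem 1. The number of averagings is at most $K(N+Nm^2/128)\le KNm^2/64\le W'$. The times at which phases end do not depend on the bits.

### 3.2 The signal survives

Let $y_j$ equal $\pm1$ on each source of batch $j$, according to the sign of its cell, and zero elsewhere. Then $\|y_j\|^2=N/K$.

Run the schedule on $y_j$. Earlier epochs only average zeros. After Stage 1 of epoch $j$, every worker holds $\pm1/(2K)$ according to its sign. Exchanges involve equal values, so from then until the end of the epoch the value *in each seat* does not depend on the bits.

We claim that throughout Stage 2 the first $m/4$ seats hold at least $1/(4K)$, and the last $m/4$ hold at most $-1/(4K)$.

The value in a seat is the expected initial value found by a walker that goes back through the rounds, choosing a uniform seat of its pair each time. Label the pair $(i,i+1)$ by $i$, and label the unpaired end seats by $0$ and $m$. The walker's successive labels form a simple random walk, reflected at the ends. A walker from one of the first $m/4$ seats starts with label at most $m/4$, and it must reach label $m/2$ to find a negative value. There are at most $m^2/64$ rounds, so Kolmogorov's maximal inequality bounds this probability by
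$$\frac{m^2/64}{(m/4)^2}=\frac14.$$
The value is thus at least $(3/4-1/4)/(2K)$. The other end is symmetric.

Consequently, at the end of a phase each of its bits is the sign of a designated worker's value, with margin $1/(4K)$.

### 3.3 Decoding

Replace each averaging $A_t=I-E_t$, where $E_t=L_{e_t}/2$ is an orthogonal projection, by $q$ updates of weight one. Their product is $\widetilde A_t=A_t+\kappa E_t$ with $\kappa=(1-2\beta)^q\le\rho/2$.

These errors do not accumulate (compare Ahmadinejad et al., 2023). For unit vectors $x,z$, put $x_t=\widetilde A_{t-1}\cdots\widetilde A_1x$ and $z_t=A_{t+1}\cdots A_rz$. Telescoping squared norms gives $(1-\kappa^2)\sum\|E_tx_t\|^2\le1$ and $\sum\|E_tz_t\|^2\le1$. Hence
$$z^\top(\widetilde A_r\cdots\widetilde A_1-A_r\cdots A_1)x=\kappa\sum_tz_t^\top E_tx_t\le\frac{\kappa}{\sqrt{1-\kappa^2}}\le\rho .$$

Choose the bits uniformly at random and feed the algorithm the reversed schedule, which has at most $W$ updates. Given the resulting memory state, a decoder can append zero-weight updates until the window contains exactly the suffix belonging to any desired phase. With probability $2/3$, the output is within $2\rho$ of the ideal product for that suffix.

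Apply the transpose of the output to $y_j$, where $j$ is the epoch of the phase. The squared error is at most $4\rho^2N/K$, so the number of wrong signs is at most
$$(4K)^2\cdot4\rho^2N/K\le N/64.$$
This is $1/16$ of the bits of the phase. The average error probability per bit is therefore at most $1/3+(2/3)/16=3/8$. The bits are independent, so Fano's inequality shows that the state has $\Omega(KmN)$ bits. Now apply (1).

For the cut norm, take $K=1$. The error vector has $\ell_1$ norm at most $2\rho n\le8\rho N$. At margin $1/4$, at most $32\rho N=N/64$ signs are wrong, and the rest is unchanged. ∎

## 4 Proof of Theorem 2

Smooth histograms (Braverman and Ostrovsky, 2010) and the smooth Laplacian property of Arora et al. (2021) place the window between two checkpoints in a monotone sequence. Ordered products have no such sandwich. We keep one feature of those methods: two suffixes that are close remain close after further updates. We apply it to sets of columns, and first show that few columns move far.

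### 4.1 Few columns move

For distributions $p,p'$, let $H(p,p')=\|\sqrt p-\sqrt{p'}\|$ be the Hellinger distance. Recall that $H^2$ is convex, that $H^2\le\mathrm{KL}$, and that $H^2\le\|p-p'\|_1\le2H$. Cauchy–Schwarz gives
$$(p-p')(p-p')^\top\preceq2H(p,p')^2\operatorname{diag}(p+p').\tag{2}$$

Fix an end time $b$ and $0<\eta\le\rho$. Write $p_u(t)=P_{t,b}\mathbf 1_u$. For $J=(a,a']$ with $a'\le b$, define
$$D_{J,b}=P_{a,b}-P_{a',b},\qquad B_{J,b}=\{u:H(p_u(a),p_u(a'))>\eta\}.$$

**Lemma 1.** *For any family of disjoint intervals $J\subseteq(b-2W,b]$:*

1. $\sum_J\|D_{J,b}\|_1\le\min\{n^2,\ 6\sqrt{\beta Wn\ln n}\}$;
2. $\sum_J|B_{J,b}|=O((\rho/\eta)^2\Lambda\log n)$;
3. $\|D_{J,b}[V\setminus B_{J,b}]\|\le2\eta$ *for each $J$.*

*Proof.* Let $t$ decrease from $b$. Since $P_{t-1,b}=P_{t,b}M_t$, step $t$ replaces two columns $p,p'$ by $(1-\theta_t)p+\theta_tp'$ and $\theta_tp+(1-\theta_t)p'$, where $\theta_t=\beta w_t\le1/2$. Put $d_t=H(p,p')$.

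Let $\mathcal E(t)\in[0,n\ln n]$ be the sum of the entropies of the columns of $P_{t,b}$. For $\mu=(1-\theta)p+\theta p'$,
$$\mathrm{Ent}(\mu)-(1-\theta)\mathrm{Ent}(p)-\theta\,\mathrm{Ent}(p')=(1-\theta)\mathrm{KL}(p\|\mu)+\theta\,\mathrm{KL}(p'\|\mu).$$
The right side is at least $(1-\theta)H(p,\mu)^2+\theta H(p',\mu)^2\ge\theta(1-\theta)H(p,p')^2$. Applying this to both new columns gives $\mathcal E(t-1)-\mathcal E(t)\ge\theta_td_t^2$. Summing and using Cauchy–Schwarz,
$$\sum_t\theta_td_t^2\le n\ln n,\qquad\sum_t\theta_td_t\le\sqrt{2\beta Wn\ln n}.\tag{3}$$

*Part 1.* Step $t$ moves the matrix by $2\theta_t\|p-p'\|_1\le4\theta_td_t$ in $\|\cdot\|_1$, so (3) gives the second bound. For the first, consider $\sum_{u<v}\|p_u(t)-p_v(t)\|_1$, which starts at $n(n-1)$. The term of the updated pair falls by exactly $2\theta_t\|p-p'\|_1$. By convexity, the sum of the two distances from this pair to any third column does not increase. The total movement is thus at most $n^2$.

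*Part 2.* Fix $u\in B_{J,b}$, and let $x$ be the Hellinger distance of the current column $u$ from $p_u(a')$. A step touching $u$ replaces $x^2$ by at most $(1-\theta_t)x^2+\theta_t(x+d_t)^2$. Summing until $x$ first exceeds $\eta$ gives
$$\eta^2<\sum_{t\in J:\,u\in e_t}(2\eta\theta_td_t+\theta_td_t^2).$$
Each update is counted for at most two pairs $(J,u)$. By (3),
$$\sum_J|B_{J,b}|\le\frac{4\sqrt{2\beta Wn\ln n}}\eta+\frac{2n\ln n}{\eta^2}.$$
Also $|B_{J,b}|\le\|D_{J,b}\|_1/\eta^2$, so the sum is at most $n^2/\eta^2$. These two bounds and $n/\rho^2\le\Lambda$ prove the claim.

*Part 3.* Sum (2) over the columns outside $B_{J,b}$. Both matrices are doubly stochastic, so the sum is at most $4\eta^2I$. ∎

Entropy is a standard potential for averaging (Aldous and Lanoue, 2012). Part 1 is a bound on total movement of the kind studied by Chazelle (2011).

### 4.2 Finding the columns to keep

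The algorithm will know $D_{J,b}$ only up to spectral error, which does not determine $B_{J,b}$. The filter from robust statistics (Diakonikolas et al., 2016) finds a substitute.

**Algorithm 1** Prune$(Z,U,\tau)$

**Input:** Columns $z_u$ of $Z$ for $u\in U$, and a threshold $\tau$.

1. Set $c_u=1$ for all $u\in U$.
2. Find a unit vector $y$ whose Rayleigh quotient for $\sum c_uz_uz_u^\top$ is at least half the top eigenvalue. Put $s_u=\langle y,z_u\rangle^2$.
3. If $\sum c_us_u\le2\tau^2$, **return** $U'=\{u\in U:c_u<1/2\}$.
4. Put $s_{\max}=\max\{s_u:c_u>0\}$. Replace each $c_u$ by $c_u(1-s_u/s_{\max})$ and go to Step 2.

**Lemma 2.** *The output satisfies $\|Z[U\setminus U']\|\le3\tau$. If some set $B$ satisfies $\|Z[U\setminus B]\|\le\tau$, then $|U'|\le4|B|$.*

*Proof.* Each pass through Step 4 zeroes a weight, so there are at most $n$ passes. At termination the top eigenvalue is at most $4\tau^2$, so $\|Z[U\setminus U']\|^2\le8\tau^2$.

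A pass removes total weight greater than $2\tau^2/s_{\max}$, of which at most $\tau^2/s_{\max}$ lies outside $B$. Hence at most $2|B|$ weight is removed overall. Every member of $U'$ has lost more than $1/2$. ∎

Step 2 can be done by $O(\log n)$ power iterations from each basis vector in turn.

### 4.3 Maintaining the records

Put $h=\lceil\log_2W\rceil$, $\eta=\rho/(22h^2)$ and $k=\lceil C\eta^{-2}\log W\rceil$ for a large constant $C$. A *dyadic interval* is $(i2^j,(i+1)2^j]$ with $0\le j\le h$. Those of length $2^h$ are *blocks*.

When a dyadic interval $J$ closes, the algorithm receives permutation matrices $\Pi_{J,1},\dots,\Pi_{J,k}$. We require only the following. There are doubly stochastic matrices $Q_J$ with
$$\|Q_J-P_J\|\le\eta/(6h),\tag{4}$$
and, conditionally on these matrices, all the $\Pi_{J,i}$ are independent with means $Q_J$. For Theorem 2 we run $k$ fresh interchange processes on each dyadic interval, so $Q_J=P_J$. Only $h+1$ intervals are open at once.

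Let $J\subseteq R$ be dyadic, with $R$ ending at $b$. Let $J_1,\dots,J_r$, where $r\le h$, be the right siblings met on the way from $J$ up to $R$. They tile the time between $J$ and $b$. Define
$$\widehat D_{J,b}=\frac1k\sum_{i=1}^k\Pi_{J_r,i}\cdots\Pi_{J_1,i}(\Pi_{J,i}-I).$$
Each column of this matrix is represented by $k$ pairs of vertices.

A *root* is a maximal closed dyadic interval. We retain the last complete block and the at most $h$ later roots. A root $R$ ending at $b$ stores its own $k$ permutations. For every dyadic $J\subseteq R$, it also stores a *record* $\widehat D_{J,b}[U_J]$ for some $U_J\subseteq V$. Empty records are omitted.

**Algorithm 2** Sliding-Diffusion, at time $T$

For each dyadic interval $R$ ending at $T$, from shortest to longest:

1. If $R$ has halves $R_1,R_2$, apply $\Pi_{R_2,i}$ to the $i$th pair of every column stored by $R_1$. Transfer the records of both halves to $R$.
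2. Create the record of $R$ itself, with $U_R=V$.
3. For every nonempty record of $R$, set $U_J\leftarrow\text{Prune}(\widehat D_{J,T},U_J,3\eta)$.

To produce the output:

4. Put $a=\max\{0,T-W\}$. Let the root containing update $a+1$ end at $b$. Split $(a,b]$ into at most $h$ dyadic intervals $J$.
5. Let $\widehat P_{b,T}$ be the average over $i$ of the time-ordered product of the $i$th permutations of the later roots.
6. **Output** $\widehat P_{b,T}\big(I+\sum_J\widehat D_{J,b}[U_J]\big)$.

### 4.4 The records imply spectral approximation

By (4) and telescoping, the conditional mean of $\widehat D_{J,b}$ is within $(2h+1)\eta/(6h)\le\eta/2$ of $D_{J,b}$. The same bound holds for $\widehat P_{b,T}$ and $P_{b,T}$. The two relevant blocks contain $O(W\log W)$ pairs $J\subseteq R$. Fact 1 and a union bound show that, with high probability,
$$\|\widehat D_{J,b}-D_{J,b}\|\le\eta\ \text{ for all these pairs},\qquad\|\widehat P_{b,T}-P_{b,T}\|\le\eta.\tag{5}$$
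These bounds concern the full matrices, so they also hold for adaptively chosen sets of columns. Assume (5).

**Space.** Lemma 1(3) gives $\|\widehat D_{J,b}[V\setminus B_{J,b}]\|\le3\eta$. After pruning, Lemma 2 therefore gives $|U_J|\le4|B_{J,b}|$. Dyadic intervals of equal length are disjoint, so by Lemma 1(2) each root stores $\widetilde O(\Lambda)$ columns. A column costs $\widetilde O(\rho^{-2})$ bits. To make the bound hold in the worst case, erase a root's records whenever they exceed it after pruning. Under (5) this never happens.

**Accuracy.** Suppose a set $X$ of columns is discarded from a record at time $b'$. By Lemma 2 and (5), $\|D_{J,b'}[X]\|\le10\eta$. At any later time $b$ we have $D_{J,b}=P_{b',b}D_{J,b'}$, so this bound persists. A record is pruned at most $h+1$ times, and hence
$$\|\widehat D_{J,b}[U_J]-D_{J,b}\|\le(10h+11)\eta.$$
For the intervals in Step 4, $P_{a,b}=I+\sum_JD_{J,b}$. Since $P_{a,T}=P_{b,T}P_{a,b}$ and $\widehat P_{b,T}$ is doubly stochastic, the output has error at most $h(10h+11)\eta+\eta\le\rho$.

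The data structure has size $\operatorname{poly}(n,\log W)$, and every step takes time polynomial in that size. ∎

## 5 Other applications of Lemma 1

### 5.1 Improving space: proof of Theorem 3

Algorithm 2 spends about $\rho^{-2}$ vertex names on each moving column. We reduce this by expressing a moving column through a few columns at a later time. Put
$$s=\lceil\sqrt{\log_2W}\rceil,\qquad\gamma=\rho/2^{s+3},\qquad\eta=\gamma/(2\cdot3^s).$$

**Lemma 3.** *For every interval $(c,b]$ of length at most $W$, there is a description of $\Lambda\cdot2^{O(s)}$ bits that approximates all $P_{a,b}$, $c\le a\le b$, to error $\gamma$. Each approximation is a product of at most $s$ sparse matrices listed in the description.*

*Proof.* First fix $J=(a,a']$, and use the notation of Section 4.1. Write $Q=P_J$, $p_v=p_v(a')$ and $\bar p_u=p_u(a)=\sum_vQ_{vu}p_v$. Put $d_{vu}=H(p_v,\bar p_u)$. Since $Q$ is doubly stochastic,
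$$\sum_{u,v}Q_{vu}d_{vu}^2\le\sum_{u,v}Q_{vu}\mathrm{KL}(p_v\|\bar p_u)=\mathcal E(a)-\mathcal E(a')=:g_J .$$

We sample entries by importance, in the manner of Spielman and Srivastava (2011). Let $\lambda=C\log n$. For $u\in B_{J,b}$, keep each nonzero entry $(v,u)$ independently with probability
$$\pi_{vu}=\min\{1,\ \lambda Q_{vu}(1+d_{vu}^2/\eta^2)\}.$$
Set $Y_{vu}=Q_{vu}/\pi_{vu}$ for kept entries, and zero otherwise. The matrix
$$Z=\sum_{u\in B_{J,b}}\sum_vY_{vu}(p_v-\bar p_u)\mathbf 1_u^\top$$
has mean zero. Only terms with $\pi_{vu}<1$ are random, and for these
$$\frac{Q_{vu}}{\pi_{vu}}=\frac{\eta^2}{\lambda(\eta^2+d_{vu}^2)}.$$

By (2), $\|p_v-\bar p_u\|\le2d_{vu}$, so each centered term has norm at most $\eta/\lambda$. Again by (2), the first variance matrix in Fact 1 is at most
$$\frac{2\eta^2}\lambda\sum_{u,v}Q_{vu}\operatorname{diag}(p_v+\bar p_u)=\frac{4\eta^2}{\lambda}I.$$
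The second is diagonal with entries at most $4\eta^2/\lambda$. Moreover, every random entry of $Y$ is at most $1/\lambda$. By Fact 1, Chernoff bounds and Markov's inequality, some outcome has all of these properties:

- $\|Z\|\le\eta$.
- The columns of $Y$ in $B_{J,b}$ have sums at least $1/2$, and all rows have sums at most $2$.
- $Y$ has at most $2\lambda(|B_{J,b}|+g_J/\eta^2)$ nonzero entries.

Form $\widehat Q_J$ by normalizing these columns to sum to one, and using identity columns elsewhere. Its row sums are at most $5$, so its norm is at most $\sqrt5$. On $B_{J,b}$, the columns of $P_{a',b}\widehat Q_J-P_{a,b}$ are those of $Z$ multiplied by factors at most $2$. On the other columns, Lemma 1(3) bounds the norm by $2\eta$. The whole matrix has norm at most $\sqrt8\,\eta$. After rounding the entries to $O(\log(n/\eta))$ bits, we still have
$$\|\widehat Q_J\|\le3,\qquad\|P_{a',b}\widehat Q_J-P_{a,b}\|\le3\eta.\tag{6}$$

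For each $a<b$, write $b-a$ in base $2^s$, and obtain $b-a'$ by zeroing its lowest nonzero digit. Define $\widehat P_{b,b}=I$ and $\widehat P_{a,b}=\widehat P_{a',b}\widehat Q_{(a,a']}$. By (6), an error $E$ at $a'$ becomes at most $3E+3\eta$ at $a$. The recursion has depth at most $s$, so all errors are at most $2\cdot3^s\eta=\gamma$.

The description lists the entries of the sampled columns, with their times and positions. Intervals $(a,a']$ with the same digit position and digit value are disjoint, and there are at most $s2^s$ such families. In each family $\sum g_J\le n\ln n$, and Lemma 1(2) bounds $\sum|B_{J,b}|$. Since $\rho/\eta=2^{O(s)}$ and $n\le W$, the length is $\Lambda\cdot2^{O(s)}$. ∎

*Proof of Theorem 3.* Cut the stream into pieces of length $W$. Over each piece, build a tree of intervals with branching at most $2^s$ and depth at most $s$, whose leaves are single updates.

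For each open node, keep a description of each closed child. Also run $O(\gamma^{-2}\log W)$ interchange processes from the end of each closed child. With high probability, all the averages used below have error at most $\gamma$.

Suppose a node closes and its children's descriptions have error $E$. Multiplying them by the corresponding averages approximates every suffix product of the node to error $E+\gamma$. By Lemma 3, some description is within $E+2\gamma$ of all these approximations. Enumerate descriptions of the allowed length until one is certified to be within $E+3\gamma$. Keep it and erase the children's data. Its error is at most $2E+4\gamma$.

The search needs space for one more description. The norms can be estimated to the required accuracy by power iteration from each basis vector, using $O(n)$ registers.

A leaf is handled in the same way with $E=0$. By induction, a node at height $j$ has error at most $(2^{j+3}-4)\gamma$.

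To answer queries, retain the description of the last complete piece and run interchange processes from its end. Before time $W$, run them from time $0$. The output has error at most $2^{s+3}\gamma=\rho$. At most $s2^s+2$ descriptions and sets of processes are present at once, so the space is $\Lambda\cdot2^{O(s)}$. ∎

### 5.2 Incorporating privacy: proof of Theorem 4

Algorithm 2 sees the stream only through permutations drawn with means $Q_J$. It is therefore enough to release each $Q_J$ privately, as in the tree mechanism (Dwork et al., 2010; Bolot et al., 2013). We then sample the permutations from a Birkhoff decomposition of $Q_J$ and discard $Q_J$.

Use $h$ and $\eta$ from Section 4.3. Put $\epsilon'=\epsilon/(h+1)$ and $\delta'=\delta/(2h+2)$. For a parameter $\Delta$ chosen below, assume $\beta\le1/(32\Delta)$. Let $A_J$ be the average of $k_0$ fresh interchange processes on $J$, where
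$$k_0=\lceil48\Delta\ln(1/\delta')+C(h/\eta)^2\log W\rceil.$$
These processes use $\widetilde O(n\Delta+n/\rho^2)$ bits. With high probability, $\|A_J-P_J\|\le\eta/(12h)$ for all relevant $J$.

**Sensitivity.** Couple the runs on two neighboring streams by using the same coins at their common updates. A process is affected with probability at most $2\beta$, and an affected permutation matrix changes in at most four columns. The number of affected processes has mean at most $k_0/(16\Delta)$. By a Chernoff bound, it is at most $k_0/(8\Delta)$ except with probability $\delta'$. On that event,
$$\|A_J-A_J'\|_1\le1/\Delta.\tag{7}$$

Any mechanism that is $(\epsilon',\delta')$-private for inputs satisfying (7) thus gives an $(\epsilon',2\delta')$-private release for $J$. Each update lies in $h+1$ dyadic intervals, and different intervals use independent coins. Composition and post-processing give Definition 1.

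**Spectral approximation.** Add independent Gaussian noise with standard deviation $\sqrt{2\ln(1.25/\delta')}/(\epsilon'\Delta)$ to the entries of $A_J$. This is $(\epsilon',\delta')$-private under (7) (Dwork and Roth, 2014, Theorem A.1). The noise has spectral norm $\widetilde O(\sqrt n/(\epsilon\Delta))$ with high probability.

Let $Q_J$ be a nearest doubly stochastic matrix in spectral norm. This is a semidefinite program, like the projection in Arora et al. (2021), and it at most doubles the distance to $A_J$. Some $\Delta=\widetilde O(\sqrt n/(\epsilon\rho))$ then gives (4). Section 4.4 proves Part 1.

**Cut queries.** We use Theorem 1 of Eliáš et al. (2026). For $\zeta\le1/4$, $\epsilon'\le1$ and $\delta',\xi<1/10$, it gives a polynomial-time mechanism on nonnegatively weighted $n$-vertex graphs that is $(\epsilon',\delta')$-private under changes of total weight one. With probability $1-\xi$, its output graph preserves every cut value $\Phi_S$ to within
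$$\zeta\Phi_S+O\left(\frac n{\zeta\epsilon'}\log^7\frac n{\delta'\xi\zeta\epsilon'}\right).$$

Apply it to the bipartite graph on $2n$ vertices with weight matrix $\Delta A_J$, whose total weight is $\Delta n$. The weight between disjoint sets $S,S'$ is $(\Phi_S+\Phi_{S'}-\Phi_{S\cup S'})/2$. The bipartite part of the output, divided by $\Delta$, is therefore within $O(\zeta)+\widetilde O(1/(\zeta\epsilon\Delta))$ of $A_J$ in cut norm.

Grothendieck's inequality gives a norm $\|\cdot\|_{\rm sdp}$, computable by semidefinite programming, with $\|X\|_\square\le\|X\|_{\rm sdp}\le2\|X\|_\square$ (Alon and Naor, 2006). Let $Q_J$ be a nearest doubly stochastic matrix in this norm. Take $\zeta$ to be a small multiple of $\eta/h$, and $\Delta=\widetilde O(1/(\epsilon\rho^2))$. Then (4) holds in cut norm, and so does (5).

Finally, replace Prune by the following rule: delete a whole record if $\|\widehat D_{J,b}\|_{\rm sdp}\le4\eta$, and otherwise keep all its columns. A deleted record has $\|D_{J,b}\|_\square\le5\eta$, so the accuracy argument of Section 4.4 applies in cut norm. A surviving record has $\|D_{J,b}\|_\square>\eta$, so its number of columns is $n<\|D_{J,b}\|_1/\eta$. By Lemma 1(1), each root again stores $\widetilde O(\Lambda)$ columns. This proves Part 2. ∎

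## 6 Conclusion and big picture

At rate $1/2$, the space needed for time-ordered diffusion over a long window is the geometric mean of the window length $W$ and the sparsifier size $n/\rho^2$, until it saturates at $n$ sparsifiers. Both bounds come from the same effect. An averaging across a gap $d$ moves values by order $d$ but produces only order $d^2$ entropy, so many small steps can carry a signal a long way.

Three questions remain. We do not know whether the optimal dependence on $\rho$ is achievable in polynomial time, or whether the factor $2^{O(\sqrt{\log W})}$ can be made polylogarithmic. Our model is also linear, and we do not know the corresponding space bound for epidemics, in which an infected vertex keeps what it passes on.
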